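# Sharing Nonconvex Costs from Few Coalition Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-sharing games with a fixed number of goods and bounded non-convexity, duality yields a stable allocation whose deficit does not grow with the number $n$ of players. That construction uses the individual cost functions. We determine the order of the least deficit that a randomized procedure can guarantee when it may only look up the costs of $k$ coalitions. Players are assumed to be minor, the bound on non-convexity is fixed and positive, and $k$ ranges from a fixed power of $n$ to $2^n$. The order is $n/\log k$ until $\log k$ reaches $\sqrt n$. It then stays at $\sqrt n$ until $\log k$ reaches $\sqrt n\log n$, after which it is $(n/\log k)\log(2n/\log k)$. In particular, a bounded deficit requires exponentially many coalition values, even with one good and no duality gap.

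**JEL classification:** C71

**Key words:** cooperative games, core allocations, lack of convexity, Shapley–Folkman lemma, query complexity.

## 1. Introduction

This article has two aims. The first is to show that a known bound on the subsidy needed for cooperation is far out of reach when a game is accessible only through a modest number of coalition costs. The second is to find the bound that takes its place.

We use the model of Evstigneev and Flåm [8]. Each player $i\in I=\{1,\dots,n\}$ has a task $q_i\in\mathbb R^m$ and a cost function $c_i$. A coalition $S$ can redistribute its tasks, and so incurs

$$c(S):=\inf\Big\{\sum_{i\in S}c_i(x_i)\ \Big|\ \sum_{i\in S}x_i=q(S)\Big\}.\tag{1}$$

Here $q(S):=\sum_{i\in S}q_i$, and we use the same notation for other vectors indexed by $I$. An allocation $u\in\mathbb R^I$ is *stable* if $u(S)\le c(S)$ for all $S\subseteq I$. Its *deficit* is $c(I)-u(I)$. The core consists of the stable allocations with no deficit.

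Let $\rho(c_i)$ be the supremum distance from $c_i$ to its convex hull. By [8, Theorem 2 and Proposition 7], optimal dual prices give a stable allocation with deficit at most $(m+1)\max_i\rho(c_i)$, whatever the number of players. Finding those prices requires the functions $c_i$. Note 7 of [8] mentions the alternative of generating all $2^n-1$ coalition costs. This leaves two questions open. *Would far fewer coalition costs do? And what deficit must be accepted if only $k$ of them can be obtained?*

We answer both, for a fixed number of goods and for players who are minor in the sense of (2) below. Three aspects deserve mention.

1) Polynomially many values leave a deficit of order $n/\log n$ (Propositions 1 and 4). The lower bound needs only one good and a common cost function with a fixed charge, and the games involved have no duality gap. Thus the step from the elementary bound $\sum_i\rho(c_i)$ of [8, Proposition 6] to the Shapley–Folkman bound is almost entirely lost. Refined gap estimates [12, 15] cannot help, because the gap is already zero. The loss is due to non-convexity: for convex costs, $n+1$ values give a deficit $O(n^{2/3}\sqrt{\log n})$ (Proposition 5).

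2) Additional values reduce the deficit unevenly (Theorem 1). Once $k$ exceeds a fixed power of $n$, and with $\kappa:=\log k$, the best deficit has order¹

$$\begin{cases}n/\kappa&\text{if }\kappa\le\sqrt n,\\ \sqrt n&\text{if }\sqrt n\le\kappa\le\sqrt n\log n,\\ (n/\kappa)\log(2n/\kappa)&\text{if }\sqrt n\log n\le\kappa\le n.\end{cases}$$

The plateau arises as follows. A cheap coalition lowers the cost of every coalition that it joins, and sampling can detect this. But coalitions of size about $\sqrt n$ can be spread evenly over society and still meet pairwise. Many decoys can then leave the same trace.

3) The upper bound in the first two ranges converts stability against *most* coalitions into stability against *all* of them. Allocations of the former kind were obtained from samples by Balcan, Procaccia and Zick [4] and by Balkanski, Syed and Vassilvitskii [5]. The latter also show that, for general submodular costs, polynomially many uniform samples cannot secure even approximate stability against all coalitions. The classical route to full stability is through small coalitions (Mas-Colell [13], Wooders [16]). With polynomially many values it gives only a linear deficit, but we show that it is optimal in the third range.

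The closest quantitative results that we know concern set functions within bounded distance of an additive one. Chierichetti, Das, Dasgupta and Kumar [7] and Feige, Feldman and Talgam-Cohen [9] show that polynomially many values approximate such a function with error about $\sqrt n$, and no better up to logarithmic factors. Stability is a one-sided requirement and turns out to be much more expensive. When all values are known, the least deficit is the *cost of stability* studied in [3].

## 2. Coalition Values and Dual Prices

Throughout, $n\ge3$ and each $c_i$ maps $\mathbb R^m$ into $\mathbb R$. We call the players *minor* if there is a sublinear function $\gamma:\mathbb R^m\to\mathbb R$ such that

$$|c_i(q_i+z)-\gamma(z)|\le1\quad\text{for all }i\in I,\ z\in\mathbb R^m.\tag{2}$$

One may regard $\gamma$ as the cost of trading in an outside market. A player's own task and plant then change his bill by at most one unit. For $0\le\rho\le1$, let $\mathcal G(n,m,\rho)$ be the class of games (1) that satisfy (2) and $\max_i\rho(c_i)\le\rho$.

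A *$k$-query procedure* knows $n,m,\rho$, asks for at most $k$ values $c(S)$, and proposes an allocation. It may be adaptive and randomized, and its running time is unrestricted. It *guarantees deficit $d$* if, for each game in $\mathcal G(n,m,\rho)$, with probability at least $2/3$ its proposal is stable and has deficit at most $d$. Let $D(n,k)$ be the infimum of the deficits that can be guaranteed. Put

$$\kappa:=\log k,\qquad L:=\log\frac{2n}{\kappa},\qquad \Psi(n,k):=\frac n\kappa+\min\Big\{\sqrt n,\ \frac{nL}{\kappa}\Big\}.$$

THEOREM 1 (The deficit with $k$ coalition values). *There are an absolute constant $\beta>0$ and constants $\mu,\Gamma$ depending only on $m$ such that, for $0<\rho\le1$ and $n^\mu\le k\le2^n$,*

$$\beta\rho\,\Psi(n,k)\ \le\ D(n,k)\ \le\ \Gamma\,\Psi(n,k).$$

*The upper bound is attained with nonadaptive queries.*

The proof occupies Sections 3 and 4.² We first collect what is needed from duality.

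The game $c$ is finite-valued, $c(\emptyset)=0$, and $c$ is *subadditive*: $c(S\cup T)\le c(S)+c(T)$ for disjoint $S,T$. Let $\bar c_i$ be the largest convex function below $c_i$. It also satisfies (2). Define

$$\Lambda:=\{\lambda\mid\lambda z\le\gamma(z)\text{ for all }z\},\qquad \varphi_i(\lambda):=\inf_z\{c_i(q_i+z)-\lambda z\}.$$

The set $\Lambda$ is nonempty, convex and compact. The function $\varphi_i$ is concave and upper semicontinuous, and it is unchanged if $\bar c_i$ replaces $c_i$. By (2), it takes values in $[-1,1]$ on $\Lambda$ and equals $-\infty$ elsewhere.

For participation rates $w\in\mathbb R^I_+$ set

$$C(w):=\max_{\lambda\in\Lambda}\sum_iw_i\varphi_i(\lambda)=\inf\Big\{\sum_iw_i\bar c_i(q_i+z_i)\ \Big|\ \sum_iw_iz_i=0\Big\}.\tag{3}$$

The equality is trivial for $w=0$. For $w\ne0$ it holds because the infimum is a finite convex function of the right-hand side of the constraint, and hence has a subgradient at $0$. Clearly $C$ is sublinear and $|C(w)-C(w')|\le\|w-w'\|_1$.

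Weak duality and the estimate of Aubin and Ekeland [1], used as in [8, Proposition 7], give

$$C(\mathbf 1_S)\le c(S)\le C(\mathbf 1_S)+(m+1)\rho\quad\text{for all }S.\tag{4}$$

Indeed, for nonempty $S$ and $\varepsilon>0$, the point $(q(S),C(\mathbf 1_S)+\varepsilon)$ lies in $\sum_{i\in S}\operatorname{conv}(\operatorname{epi}c_i)$. By the Shapley–Folkman lemma, all but $m+1$ of its summands can be taken in $\operatorname{epi}c_i$. Raising the others by $\rho$ puts them there too.

By (4), the allocation $(\varphi_i(\lambda))_{i\in I}$ is stable for every $\lambda\in\Lambda$. If $\lambda$ attains $C(\mathbf 1_I)$, we call it a *dual allocation*. Its deficit is the duality gap $c(I)-C(\mathbf 1_I)$.

## 3. Hidden Coalitions

The games in this section have one good. They belong to $\mathcal G(n,m,\rho)$ for every $m$, since costs can be made independent of the other goods. Let $0<\rho\le1$ and $k\ge1$.

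PROPOSITION 1 (A fixed charge conceals a cheap coalition). *With $s:=\lceil512\ln(6k)\rceil$,*

$$D(n,k)\ge\rho\Big(\frac n{15s}-4\Big).$$

*This remains true if procedures need only handle games with identical cost functions and no duality gap.*

PROPOSITION 2 (Decoys conceal a smaller one). *Let $n\ge8$, and let $t$ be an integer with $1\le t<n/2$ and $(n/(2t))^t\ge3k$. Then*

$$D(n,k)\ge\rho\Big(\frac1{30}\min\Big\{\big\lfloor\sqrt{n/2}\big\rfloor,\frac nt\Big\}-4\Big).$$

*This remains true if procedures need only handle games with no duality gap.*

Hiding a random set is a standard way to bound the power of value queries; see [7, 14]. The following lemma turns such a set into a deficit. The estimate of $u^-$ in its proof parallels [5, Lemma 2].

LEMMA 1. *Let $T$ be a random coalition with $P(i\in T)\le p$ for all $i$. To each value of $T$ attach a game $c^T$ with $|c^T|\le2\rho$ and $c^T(T)\le-\rho/5$. Suppose that a fixed set function $f$ satisfies*

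$$P\big(c^T(S)\ne f(S)\big)\le\frac1{3k}\quad\text{for every }S.$$

*If a $k$-query procedure guarantees deficit $d$ on these games, then $d\ge\rho\,(1/(15p)-4)$.*

*Proof.* By averaging, we can fix the procedure's random choices so that it succeeds with probability at least $2/3$ over $T$. Answer its queries according to $f$. With probability at least $2/3$, the game $c^T$ gives the same answers, and hence leads to the same proposal $u$. So, with probability at least $1/3$, this fixed vector $u$ is stable for $c^T$ and has deficit at most $d$.

Write $u=u^+-u^-$, and consider any such $T$. Stability for the coalition $\{i\mid u_i>0\}$ gives $u^+(I)\le2\rho$. Also $u(I)\ge-2\rho-d$, so $u^-(I)\le4\rho+d$. Stability for $T$ gives $u^-(T)\ge\rho/5$. By Markov's inequality,

$$\frac13\le P\big(u^-(T)\ge\rho/5\big)\le\frac{5p\,(4\rho+d)}\rho.\qquad\square$$

*Proof of Proposition 1.* We may assume $s\le n/2$, since the bound is otherwise negative. Put $\theta:=1/16$. Give every player the cost function $\rho g$, where

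$$g(0):=0,\qquad g(x):=3\theta+\operatorname{sgn}(x)\max\{|x|-\theta,0\}\quad(x\ne0).$$

This is a fixed charge together with a unit price outside a tolerance band.³ For $x\ne0$ we have $2\theta\le g(x)-x\le4\theta$. It follows that $\rho(\rho g)\le\rho/4$ and that $g(x+x')\le g(x)+g(x')$ for all $x,x'$. Hence (1) gives $c(S)=\rho g(q(S))$.

Choose $a_1=\dots=a_{n-1}$ irrational and close to $1/n$, and choose $a_n$ so that $a(I)=1$. We can arrange that all $a_i>0$ and $\sum_i|a_i-1/n|\le\theta/2$. Note that $a(S)$ is irrational unless $S\in\{\emptyset,I\}$.

Let $T$ be a uniformly random coalition of size $s$, and let $c^T$ be the game with tasks

$$q_i:=a_i-\mathbf 1_T(i)/s.$$

Condition (2) holds with $\gamma(z)=\rho z$, because $|q_i|+4\theta\le1$. At the price $\lambda=\rho$ we have $\varphi_i(\lambda)=\rho q_i$. These numbers sum to $0=c^T(I)$, so there is no duality gap.

Since $|q(S)|\le1$, we have $|c^T|\le2\rho$. Moreover $q(T)\le s/n+\theta/2-1\le-15/32$, which gives $c^T(T)\le-7\rho/32<-\rho/5$.

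Let $f(\emptyset)=f(I)=0$, and let $f(S)=3\theta\rho$ for all other $S$. For those other $S$ we have $q(S)\neq0$. So $c^T(S)\ne f(S)$ requires $|q(S)|>\theta$, and therefore

$$\Big|\frac{|S\cap T|}s-\frac{|S|}n\Big|>\frac1{32}.$$

By Hoeffding's inequality for sampling without replacement [10], this has probability at most $2e^{-s/512}\le1/(3k)$. Apply Lemma 1 with $p=s/n$. □

The second construction is easier to describe by its characteristic function. The next lemma supplies the cost functions.

LEMMA 2. *Let $b\in[-\rho,0]^I$, and let $e$ be a subadditive set function with values in $[0,\rho]$ and $e(\emptyset)=0$. Then $S\mapsto b(S)+e(S)$ is a game in $\mathcal G(n,1,\rho)$. If $e(I)=0$, it has a representation with no duality gap.*

*Proof.* Take positive numbers $q_i$ that are linearly independent over the rationals. Let $g(q(S)):=e(S)$ for all $S$, let $g:=\rho$ at all other points, and put $c_i:=b_i+g$. Then $\rho(c_i)\le\rho$, and (2) holds with $\gamma=0$.

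Consider a plan $(x_i)_{i\in S}$ that is feasible in (1). If some $x_i$ is not of the form $q(A)$, then $\sum_ig(x_i)\ge\rho\ge e(S)$. Otherwise $x_i=q(A_i)$ for each $i$. Independence forces the sets $A_i$ to partition $S$, so again $\sum_ig(x_i)\ge e(S)$. Equality holds when one member performs the whole task. Finally, $\varphi_i(0)=b_i$, which proves the last claim. □

*Proof of Proposition 2.* Put $\sigma:=\lfloor\sqrt{n/2}\rfloor$ and $\eta:=\rho/4$. Arrange $\sigma^2$ of the players in a square. Call the union of a row and a column a *cross*. Any two crosses meet. Define

$$f(S):=\begin{cases}0&\text{if }S=\emptyset,\\-\eta&\text{if }S=I,\\2\eta&\text{if }S\ne I\text{ contains a cross},\\3\eta&\text{otherwise.}\end{cases}$$

Let $T$ consist of a uniformly random cross and a uniformly random set of $t$ players from the $n'\ge n/2$ outside the square. Let $c^T$ agree with $f$, except that $c^T(T):=-\eta$.

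To check subadditivity, take disjoint nonempty $A,B$. If neither equals $T$, then $c^T(A)+c^T(B)\ge4\eta$, which exceeds every value of $c^T$. If $A=T$, then $B$ contains no cross, whereas $A\cup B$ contains one. So

$$c^T(A)+c^T(B)=2\eta\ge c^T(A\cup B).$$

Put $b:=-\eta\mathbf 1_T/|T|$. The function $e(S):=c^T(S)-b(S)$ vanishes at $\emptyset$, $T$ and $I$, and lies in $[2\eta,4\eta]$ elsewhere. By Lemma 2, $c^T$ is a game in our class with no duality gap.

For fixed $S$, the event $c^T(S)\ne f(S)$ means $T=S$. Its probability is at most $\binom{n'}t^{-1}\le(2t/n)^t\le1/(3k)$. Apply Lemma 1 with $p=\max\{2/\sigma,2t/n\}$. □

Lemma 2 also gives, for every $k$,

$$D(n,k)\ge\rho.\tag{5}$$

Take $b=0$, and let $e(S)$ be $\rho$ if $|S\cap\{1,2,3\}|$ is odd and $0$ otherwise. Stability for the three pairs in $\{1,2,3\}$ and for the remaining singletons forces $u(I)\le0$, while $c(I)=\rho$.

## 4. Stability from Few Values

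Fix a game in $\mathcal G(n,m,1)$ and put $r:=m+2$. The first procedure is the small-coalition argument mentioned in the introduction. We include it because the third range of Theorem 1 needs it.

PROPOSITION 3 (Inspecting small coalitions). *For each integer $1\le t\le n$, the costs of the coalitions with at most $t$ members determine a stable allocation with deficit at most $4rn/t$.*

The second procedure protects all coalitions of size $s$ from about $2^{O(s)}$ values rather than $\binom ns$. It pays an additional deficit of order $s$.

PROPOSITION 4 (Inspecting random coalitions). *There is a constant $\mu_0$, depending only on $m$, with the following property. For each integer $1\le s\le n$, the costs of at most $(n2^s)^{\mu_0}$ independent uniformly random coalitions suffice to guarantee the deficit*

$$r+10r\,\frac ns+10r(2r+1)\,s.$$

We need three lemmas. Given a trial allocation $v\in[-1,1]^I$, write

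$$h(S):=c(S)-v(S),\qquad H(w):=C(w)-\sum_iv_iw_i.$$

A coalition $S$ *blocks* $v$ if $h(S)<0$. The function $h$ is subadditive. The function $H$ is sublinear and $2$-Lipschitz for $\|\cdot\|_1$. By (4),

$$H(\mathbf 1_S)\le h(S)\le H(\mathbf 1_S)+r-1.\tag{6}$$

LEMMA 3. *For every $v\in[-1,1]^I$ and $w\in[0,1]^I$ there are vectors $y_i\in\mathbb R^r$ with the following property. If $w'\in[0,1]^I$ and $\sum_iw'_iy_i=\sum_iw_iy_i$, then:*

*(i) $H(w')\le H(w)+1$;*

*(ii) some coalition $R$ with $\{i\mid w_i'=1\}\subseteq R\subseteq\{i\mid w_i'>0\}$ satisfies $|R|\le w(I)$ and $h(R)\le H(w)+3r$.*

*Proof.* Choose a feasible $(z_i)$ in (3) with value at most $C(w)+1$, and put

$$y_i:=\big(z_i,\ \bar c_i(q_i+z_i)-v_i,\ 1\big).$$

The same $(z_i)$ is feasible for $w'$, and (i) follows.

For (ii), consider the polytope of all $w''\in[0,1]^I$ that satisfy $\sum_iw''_iy_i=\sum_iw_iy_i$ and agree with $w'$ wherever $w'$ is $0$ or $1$. A vertex $w''$ has at most $r$ fractional coordinates. Let $R:=\{i\mid w_i''=1\}$. Then $|R|\le w''(I)=w(I)$. By (6) and (i),

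$$h(R)\le H(w'')+2r+(r-1)\le H(w)+3r.\qquad\square$$

Let $1\le t\le|T|$, and apply (ii) with $w'=w=(t/|T|)\mathbf 1_T$. This gives a coalition $R$ with $|R|\le t$ and $h(R)\le(t/|T|)\,h(T)+3r$. Consequently, for any $M\ge0$,

$$h(R)\ge-M\ \text{ for all }|R|\le t\quad\Longrightarrow\quad h(T)\ge-(M+3r)\frac{|T|}t\ \text{ for all }|T|\ge t.\tag{7}$$

*Proof of Proposition 3.* Maximize $v(I)$ over those $v\in[-1,1]^I$ that no coalition of size at most $t$ blocks. A dual allocation is a candidate, so $v(I)\ge c(I)-r$. By (7) with $M=0$, the allocation $u_i:=v_i-3r/t$ is stable. Its deficit is at most $r+3rn/t\le4rn/t$. □

Every finite family in $\mathbb R^r$ has a subfamily of at most $r$ vectors of which each member is a linear combination with coefficients in $[-1,1]$. To see this, choose from the family a basis of its span with maximal volume, and use Cramer's rule. Following [2], we call such a subfamily a *spanner*.

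LEMMA 4. *Let $(y_i)_{i\in N}$ be a finite family in $\mathbb R^r$, and let $p\ge1$ be an integer. There is a set $X\subseteq N$ with $|X|\le rp$ such that every sum $\sum_{j\in N\setminus X}\theta_jy_j$ with $\sum_j|\theta_j|\le p/2$ equals $\sum_{i\in X}\alpha_iy_i$ for some $\alpha_i\in[-\frac12,\frac12]$.*

*Proof.* Remove a spanner, then a spanner of what remains, and so on, $p$ times. Let $X$ be the set of removed indices. Each remaining $y_j$ has a representation in each of the $p$ spanners. Averaging these expresses $y_j$ through $(y_i)_{i\in X}$ with coefficients in $[-1/p,1/p]$. Multiply by $\theta_j$ and add. □

The next lemma strengthens Lemma 3 from one good rounding to many. It rests on a theorem of Beck [6] (see also [11, Theorem 1.2]). *For each $r$ there is $b_r>0$ such that, for any $\xi_1,\dots,\xi_l\in\mathbb R^r$ of Euclidean norm at most $1$ and independent uniform signs $\epsilon_j$,*

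$$P\Big(\Big\|\sum_j\epsilon_j\xi_j\Big\|_2\le\sqrt r\Big)\ge b_r\,l^{-r/2}.$$

LEMMA 5. *There is a constant $\nu$, depending only on $m$, with the following property. Let $v\in[-1,1]^I$, and let $w\in[0,1]^I$ equal $\frac12$ outside a set $W$. Then a uniformly random coalition $R$ satisfies*

$$R\subseteq\{i\mid w_i>0\}\quad\text{and}\quad h(R)\le H(w)+3r$$

*with probability at least $n^{-\nu}2^{-|W|}$.*

*Proof.* Take the vectors $y_i$ that Lemma 3 assigns to $w$. Apply Lemma 4 to $N:=I\setminus W$ with $p=r^2$, and put $N':=N\setminus X$.

Express each $y_j$, $j\in N'$, through a spanner of $(y_j)_{j\in N'}$. The coefficient vectors $\xi_j$, padded with zeros if necessary, lie in $[-1,1]^r$. Let $\epsilon_j:=2\cdot\mathbf 1_R(j)-1$. We may assume $b_r\le1$. By Beck's theorem applied to the vectors $\xi_j/\sqrt r$, with probability at least $b_rn^{-r/2}$,

$$\Big\|\sum_{j\in N'}\epsilon_j\xi_j\Big\|_1\le\sqrt r\,\Big\|\sum_{j\in N'}\epsilon_j\xi_j\Big\|_2\le r^2.$$

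This event depends only on $R\cap N'$. When it occurs, Lemma 4 gives

$$\sum_{j\in N'}\big(\mathbf 1_R(j)-\tfrac12\big)y_j=\sum_{i\in X}\alpha_iy_i,\qquad|\alpha_i|\le\tfrac12.$$

Define $w'$ to be $\mathbf 1_R$ on $N'$, $\frac12-\alpha_i$ on $X$, and $w$ on $W$. Then $\sum_iw_i'y_i=\sum_iw_iy_i$. Lemma 3(ii) provides a coalition $R^*$ that is determined by $R\cap N'$, agrees with $R$ on $N'$, and has both required properties.

Given $R\cap N'$, the probability that $R=R^*$ is $2^{-|X|-|W|}\ge2^{-r^3-|W|}$. Choose $\nu$ so that $n^{-\nu}\le b_r2^{-r^3}n^{-r/2}$ for all $n\ge3$. □

*Proof of Proposition 4.* Put

$$K:=10r,\qquad\pi:=n^{-\nu}2^{-2(r+1)s},\qquad\varepsilon:=\pi/(4s).$$

Let $V$ be the set of $v\in[-1,1]^I$ whose coordinates are multiples of $1/n$. For $v\in V$, disjoint $A,B\subseteq I$, and an integer $\ell\in[-s,s]$, consider the event

$$E_v(A,B,\ell):=\{R\mid A\subseteq R\subseteq I\setminus B,\ \ c(R)-v(R)<K\ell/s\}.$$

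There are at most $Z:=(2n+1)^n3^n(2s+1)$ such events. Query $\lceil\ln(6Z)/(2\varepsilon^2)\rceil$ independent uniform coalitions. This number is at most $(n2^s)^{\mu_0}$ for a suitable $\mu_0$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every one of these events has sample frequency within $\varepsilon$ of its probability. Assume from now on that this is so.

*Step 1: a trial allocation.* Among the $v\in V$ that no sampled coalition blocks, choose one that maximizes $v(I)$. A dual allocation, rounded down to $V$, is a candidate. Therefore

$$H(\mathbf 1_I)\le1,\qquad c(I)-v(I)\le r.\tag{8}$$

Write $F(A,B,\ell)$ for the sample frequency of $E_v(A,B,\ell)$. It vanishes whenever $\ell\le0$. In particular, $P(h(R)<0)\le\varepsilon$.

Let $|T|\le s$ and $w:=\frac12(\mathbf 1_I+\mathbf 1_T)$. Sublinearity, (6) and (8) give $H(w)\le\frac12+\frac12h(T)$. By Lemma 5,

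$$h(R)\le\tfrac12+\tfrac12h(T)+3r$$

with probability at least $n^{-\nu}2^{-s}>\varepsilon$. The right-hand side must therefore be nonnegative, so $h(T)\ge-(6r+1)$. Together with (7), this yields

$$h(T)\ge-K\max\{1,|T|/s\}\quad\text{for all }T\subseteq I.\tag{9}$$

*Step 2: suspects.* Call $T$ *overcharged* if $h(T)<-K|T|/s$. By (9), an overcharged coalition has $1\le|T|<s$. Call $T$ a *suspect* if $1\le|T|\le s$ and

$$F(A\cup T,B,\ell-|T|)\ge F(A,B\cup T,\ell)-2\varepsilon\tag{10}$$

for all disjoint $A,B\subseteq I\setminus T$ and all $\ell\in\{1,\dots,s\}$. The sample determines which coalitions are suspects.

Every overcharged $T$ is a suspect. Indeed, since $h$ is subadditive, $R\mapsto R\cup T$ maps $E_v(A,B\cup T,\ell)$ injectively into $E_v(A\cup T,B,\ell-|T|)$. The second event is thus at least as probable as the first, and (10) follows.

*Step 3: few players meet all suspects.* Take the vectors $y_i$ that Lemma 3 assigns to $\frac12\mathbf 1_I$. Let $X$ be given by Lemma 4 with $N=I$ and $p=2s$. We claim that pairwise disjoint suspects in $I\setminus X$ have fewer than $s$ members in total.

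Suppose not. Then there are pairwise disjoint suspects $T_1,\dots,T_j\subseteq I\setminus X$ whose unions $U_l:=T_1\cup\dots\cup T_l$, with $U_0:=\emptyset$, satisfy $|U_{j-1}|<s\le|U_j|$. Put $U:=U_j$. Then $j\le s$ and $|U|<2s$.

By Lemma 4, $\frac12\sum_{i\in U}y_i=\sum_{i\in X}\alpha_iy_i$ with $|\alpha_i|\le\frac12$. Let $w'$ be $0$ on $U$, $\frac12+\alpha_i$ on $X$, and $\frac12$ elsewhere. Lemma 3(i) and (8) give $H(w')\le\frac32$.

Apply Lemma 5 to $w'$ with $W=X\cup U$, a set of size at most $2(r+1)s$. With probability at least $\pi$, a random $R$ misses $U$ and has $h(R)\le\frac32+3r<K$. Hence

$$F(\emptyset,U,s)\ge\pi-\varepsilon.$$

For $l=1,\dots,j$, use (10) with $T=T_l$, $A=U_{l-1}$, $B=U\setminus U_l$ and $\ell=s-|U_{l-1}|$. Adding these inequalities gives

$$F(U,\emptyset,s-|U|)\ge F(\emptyset,U,s)-2j\varepsilon\ge\pi-(2s+1)\varepsilon>0.$$

This is impossible, because $s-|U|\le0$. The claim is proved.

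Now take a maximal family of pairwise disjoint suspects in $I\setminus X$. Its members, together with $X$, form a set of at most $(2r+1)s$ players that meets every suspect.

*Step 4: the proposal.* Let $J$ be a smallest set that meets every suspect. It can be found from the sample alone, and $|J|\le(2r+1)s$ by Step 3. Propose

$$u_i:=v_i-K/s-K\mathbf 1_J(i).$$

If $T$ is not overcharged, then $u(T)\le v(T)-K|T|/s\le c(T)$. If $T$ is overcharged, then it meets $J$ and has fewer than $s$ members, so (9) gives $u(T)\le v(T)-K\le c(T)$. Thus $u$ is stable. By (8), its deficit is at most $r+Kn/s+K(2r+1)s$. □

*Proof of Theorem 1.* Let $\mu:=\max\{16,2\mu_0\}$. In the stated range, $L\ge1$ and $\kappa\ge16\log n\ge8L$.

For the upper bound, first take

$$s:=\min\big\{\lfloor\kappa/(2\mu_0)\rfloor,\ \lfloor\sqrt n\rfloor\big\}\ge1.$$

Then $(n2^s)^{\mu_0}\le k$, and Proposition 4 gives deficit $O(n/\kappa+\sqrt n)$.

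Next put $t_0:=\kappa/(8L)$ and $t:=\lfloor t_0\rfloor\ge t_0/2$. The number of coalitions with at most $t$ members is at most

$$(en/t)^t\le(en/t_0)^{t_0}=(4eL2^L)^{t_0}\le2^{8Lt_0}=k.$$

So Proposition 3 gives deficit $O(nL/\kappa)$. The smaller of the two bounds is $O(\Psi)$, with constants that depend only on $m$.

For the lower bound, note that (5) turns any inequality $D\ge\rho(x-4)$ into $D\ge\rho x/5$. Proposition 1 therefore bounds $D$ below by an absolute multiple of $\rho n/\kappa$.

If $L<8$, this already proves the assertion. If $L\ge8$, then $n\ge128\kappa$. Take $t:=\lceil2\kappa/L\rceil$, so that $t\le3\kappa/L\le\kappa<n/2$. Since $n/(2t)\ge2^{L-2}\ge2^{3L/4}$,

$$(n/(2t))^t\ge2^{3\kappa/2}\ge3k.$$

Proposition 2 now bounds $D$ below by an absolute multiple of $\rho\min\{\sqrt n,nL/\kappa\}$. Averaging the two lower bounds completes the proof. □

## 5. Convex Cost

For every fixed $\rho>0$, however small, polynomially many values leave a deficit of order at least $n/\log n$. We close by showing that this fails at $\rho=0$. The method is to charge marginal costs after setting aside a few randomly chosen players.

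PROPOSITION 5 (Convexity lowers the order). *If $\rho=0$, then $D(n,n+1)=O(n^{2/3}\sqrt{\log n})$, with a constant that depends only on $m$.*

*Proof.* Put $t:=\lceil n^{2/3}\rceil$. Choose $j$ uniformly from $\{0,\dots,t-1\}$, and then choose a coalition $R$ of size $n-j$ uniformly. Propose

$$u_i:=c(R)-c(R\setminus\{i\})\quad(i\in R),\qquad u_i:=-1\quad(i\notin R).$$

Here (4) holds with equality. If $\lambda$ attains $C(\mathbf 1_R)$, then $u_i\le\varphi_i(\lambda)$ for all $i$. So $u$ is always stable, and its deficit is nonnegative.

Write the mean cost of the coalitions of size $n-j$ as $(1-j/n)c(I)+\delta_j$, so that $\delta_0=0$. Given $j$, the expected deficit equals

$$j+\frac jn\,c(I)+(n-j)(\delta_{j+1}-\delta_j).$$

Average over $j$, sum by parts, and use $c(I)\le n$. The expected deficit is then at most

$$2t+\frac nt\max_{j\le t}\delta_j.\tag{11}$$

It remains to bound $\delta_j$. By John's theorem, in suitable coordinates on its affine hull, $\Lambda$ contains the unit ball and lies in the ball of radius $m$. A $(1/n)$-net $\Lambda'\subseteq\Lambda$ with at most $(3mn)^m$ points therefore meets $(1-1/n)\lambda+\Lambda/n$ for every $\lambda\in\Lambda$. At a point $\lambda'$ of that intersection, concavity gives $\varphi_i(\lambda')\ge\varphi_i(\lambda)-2/n$ for all $i$. Hence, for $|R|=n-j$,

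$$c(R)\le2+\Big(1-\frac jn\Big)c(I)+\max_{\lambda\in\Lambda'}\Big\{\frac jn\sum_{i\in I}\varphi_i(\lambda)-\sum_{i\notin R}\varphi_i(\lambda)\Big\}.$$

By [10], each expression in braces is a centered sub-Gaussian variable with variance parameter $j$. It follows that $\delta_j\le2+\sqrt{2jm\ln(3mn)}$. Insert this in (11) and apply Markov's inequality. □

We do not know the exact order of the deficit in the convex case.

## Notes

1. Throughout, $\log$ has base $2$, and $\ln$ is the natural logarithm.
2. Theorem 1 is sharp in $n$ and $k$ for fixed $m$ and $\rho$. We do not claim the best dependence on $m$ or $\rho$, nor the least exponent $\mu$. The procedure of Proposition 4 economizes on coalition values and is not claimed to run in polynomial time.
3. The jump at zero is inessential when there are two goods. Let $\psi$ be the continuous extension of $g(x)-x$ from $x\ne0$. The function $x+\min\{|x|+|x'|,\psi(x)\}$ is Lipschitz and subadditive. Use it in place of $g$, and give each player the task $1/2$ in the second good. Every coalition other than $I$ keeps its cost, while $c^T(I)$ and the duality gap become $3\theta\rho$. The same lower bound follows, with $f(I)=3\theta\rho$.
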